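# Covariance-Independent Designs and Kriging Weights for Isotropic Gaussian Processes with Monotone Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observation sites that minimize the posterior covariance of a Gaussian process depend on the prior covariance, which is rarely known in advance. We quantify the cost of not knowing it, for noise-free observations in a fixed dimension $d$. For every compact $\Omega\subset\mathbb R^d$, every $n\ge1$ and every $0<\varepsilon\le 1/16$, we construct $O_d(n\log\log(1/\varepsilon))$ sites and one set of prediction weights. Their maximal mean squared error on $\Omega$ is at most $C_d$ times the smallest maximal posterior variance attainable with $n$ observations, plus $\varepsilon$. This holds simultaneously for all unit-variance stationary covariances with a radial nonincreasing spectral density, including Gaussian and Matérn covariances of every bandwidth and smoothness. For small $\varepsilon$ and $n\ge8\log\log(1/\varepsilon)$, the double logarithm is necessary on some sets. The main tool is an inequality for the Gaussian kernel on arbitrary compact sets: halving the bandwidth and cubing a tolerance $\varepsilon\le1/16$ increases the required rank by a factor depending only on $d$. It also shows that pivoted Cholesky factorization of the Gaussian kernel at such tolerances is rank-optimal up to a factor $C_d$.

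## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a nonempty compact set, such as a domain, a surface or a finite data set. Let $f$ be a centered Gaussian process (GP) with covariance $\kappa$. After exact observation of $f$ on a finite set $S\subseteq\Omega$, the remaining uncertainty is described by
$$
R_{S,\kappa}(x,y)=\kappa(x,y)-K_{xS}K_{SS}^{-1}K_{Sy},\qquad \operatorname{Var}_{S,\kappa}(x)=R_{S,\kappa}(x,x),
$$
where $K_{UV}=[\kappa(u,v)]_{u\in U,v\in V}$. The posterior covariance $R_{S,\kappa}$ is also the error of the Nyström approximation with landmarks $S$. Since it is positive semidefinite, its largest magnitude on $\Omega\times\Omega$ equals the largest posterior variance.

We consider the class $\mathcal K_d$ of covariances
$$
\kappa(x,y)=\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}p(\xi)\,d\xi ,
\tag{1.1}
$$
where the probability density $p$ is a nonincreasing function of $\|\xi\|$. This class contains the Gaussian covariance
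$$
\kappa_\rho(x,y)=\exp\Big(-\frac{\|x-y\|^2}{2\rho^2}\Big)
$$
for every bandwidth $\rho>0$, and all mixtures of these kernels over $\rho$. It therefore contains the Matérn, powered exponential and rational quadratic families. It also contains band-limited kernels.

If $\kappa$ is known, the best possible result with $n$ sites is
$$
E_n(\kappa)=\inf_{S\subseteq\Omega,\ |S|\le n}\ \max_{x\in\Omega}\operatorname{Var}_{S,\kappa}(x).
$$
Our upper bounds use a stronger benchmark. Write $\kappa(x,y)=\langle\phi_x,\phi_y\rangle$ with vectors $\phi_x$ in a complex Hilbert space, and define the squared Kolmogorov width
$$
e_n(\kappa)=\inf_{\dim V\le n}\ \sup_{x\in\Omega}\operatorname{dist}(\phi_x,V)^2 .
\tag{1.2}
$$
No $n$ linear measurements of $f$ can bring the maximal posterior variance below $e_n(\kappa)$. In particular, $e_n(\kappa)\le E_n(\kappa)$.

In practice the bandwidth and smoothness are estimated from the observations, and they change throughout training. With this motivation, Cai, Chow and Xi [3] studied how $R_{S,\kappa_\rho}$ depends on $\rho$ and on the geometry of $S$. They found different structures for small and large bandwidths and proposed geometric indicators for each regime. Their intended uses include sensor placement and matrix approximation, and they named the Matérn family as a further goal. Their work leads to the following question: *can the geometry of $\Omega$ alone determine where to observe and how to predict, nearly as well as if the covariance were known?*

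We show that it can. Given $\Omega$, $n\ge1$ and $0<\varepsilon\le1/16$, Theorem 3.8 provides a set $S\subseteq\Omega$ and weights $w_s(x)$ such that
$$
|S|\le C_d\,n\log\log\frac1\varepsilon,\qquad
\sup_{x\in\Omega}\mathbb E\Big|f(x)-\sum_{s\in S}w_s(x)f(s)\Big|^2\le C_d\,e_n(\kappa)+\varepsilon
\tag{1.3}
$$
for **every** $\kappa\in\mathcal K_d$. Neither the sites nor the weights depend on $\kappa$. The constants do not depend on the cardinality, diameter or regularity of $\Omega$. Theorem 3.9 shows that the factor $\log\log(1/\varepsilon)$ cannot be improved in general, for small $\varepsilon$ and $n\ge8\log\log(1/\varepsilon)$.

The proof rests on an inequality that relates different bandwidths on the same set:
$$
e_{4k^dn}(\kappa_{\rho/\sqrt k})\le\big(4e_n(\kappa_\rho)\big)^{k/2},\qquad k=2,3,\dots
\tag{1.4}
$$
This inequality is also useful when the bandwidth is known. It implies that pivoted Cholesky factorization of the Gaussian kernel reaches any tolerance $\varepsilon\le1/16$ with at most $C_d$ times the smallest number of measurements allowed by (1.2). On a finite set, a local version has the same guarantee and nearly linear cost.

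For a single known kernel, much is understood about point selection. Greedy maximization of the posterior variance is analyzed in [2, 6, 11, 13]. The general estimate of [6] bounds the variance after $2n$ steps by a multiple of $e_n^{1/2}$, which does not give constant oversampling without further information on the widths. Neumayer and Ullrich [12] bound uniform-norm sampling widths by means of oversampled $D$-optimal designs. Randomly pivoted Cholesky has strong guarantees in the trace norm [5, 7]. All these selections depend on the kernel.

Kernel-independent selections include space-filling designs [9], anchor nets [4] and farthest point sampling, which is used in [20] partly because it does not depend on the bandwidth. The usual error bounds for space-filling points involve the fill distance and assume a regular domain [19]. Avron et al. [1] give a sampling distribution on an interval that works for any prescribed spectral measure, with logarithmic oversampling and a kernel-dependent reconstruction. Universal point sets for trigonometric subspaces are studied in [17]. Kriging with a misspecified covariance is treated in [10, 15, 18], under assumptions relating the true and the assumed model. We know of no earlier result of the form (1.3) on arbitrary compact sets.

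Section 2 collects elementary facts and two examples. Section 3 proves (1.4), introduces a covariance-independent indicator, and establishes (1.3) and the lower bound. Section 4 gives applications, and Section 5 concludes.

**Notation.** The symbol $C_d$ denotes a constant depending only on $d$. It may change between occurrences and is an integer when it counts dimensions. Logarithms are natural, and $\|\cdot\|$ is the Euclidean, Hilbert or spectral norm. We write $\kappa\preceq\kappa'$ if $\kappa'-\kappa$ is positive semidefinite, and $\kappa(T)$ for the kernel matrix on a finite set $T$. For a finitely supported real measure $\nu=\sum_yc_y\delta_y$, put
$$
\kappa[\nu]=\sum_{y,z}c_yc_z\kappa(y,z),\qquad \hat\nu(\xi)=\sum_yc_ye^{i\xi\cdot y}.
$$
Then $\kappa[\nu]=\int|\hat\nu|^2p$ for kernels of the form (1.1). The predictor $\sum_sw_sf(s)$ of $f(x)$ has mean squared error $\kappa[\delta_x-\sum_sw_s\delta_s]$, and the minimum over $w$ is $\operatorname{Var}_{S,\kappa}(x)$.

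## 2. Preliminary Observations

Definition (1.2) applies to any bounded positive semidefinite kernel. It does not depend on the choice of the vectors $\phi_x$, because $V$ can be projected onto their closed span.

**Lemma 2.1.** *Let $\kappa,\kappa'$ be bounded positive semidefinite kernels on $\Omega$.*

*(a) If $\kappa\preceq c\kappa'$ with $c>0$, then $e_n(\kappa)\le c\,e_n(\kappa')$.*

*(b) $e_{n+n'}(\kappa+\kappa')\le e_n(\kappa)+e_{n'}(\kappa')$.*

*(c) For finite $T\subseteq\Omega$, the decreasingly ordered eigenvalues of $\kappa(T)$ satisfy $\sum_{i>n}\lambda_i\le|T|\,e_n(\kappa)$.*

*Proof.* A sum of kernels is represented by the direct sum of their feature vectors. For (a), write $c\kappa'=\kappa+(c\kappa'-\kappa)$ and project an approximating subspace onto the first summand. For (b), take the direct sum of two approximating subspaces. For (c), the Eckart–Young theorem gives $\sum_{i>n}\lambda_i\le\sum_{x\in T}\operatorname{dist}(\phi_x,V)^2$ whenever $\dim V\le n$. ∎

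The spectral density of $\kappa_\rho$ is $p_\rho(\xi)=(\rho^2/2\pi)^{d/2}e^{-\rho^2\|\xi\|^2/2}$. Let $u_\omega$ be the uniform density on the ball $\|\xi\|\le\omega$, and let $b_\omega\in\mathcal K_d$ be the corresponding band-limited kernel. Pointwise comparison of densities gives
$$
\kappa_\rho\preceq(\rho/\rho')^d\kappa_{\rho'}\quad(\rho'\le\rho),\qquad
b_\omega\preceq(\omega'/\omega)^db_{\omega'}\quad(\omega\le\omega'),\qquad
b_\omega\preceq C_d\,\kappa_{1/\omega}.
\tag{2.1}
$$
The superlevel sets of a radial nonincreasing density are balls. By the layer-cake formula, every $\kappa\in\mathcal K_d$ is therefore a mixture
$$
\kappa=\int_{(0,\infty)}b_\omega\,d\mu(\omega)
\tag{2.2}
$$
for a probability measure $\mu$.

We also need two estimates on the line.

**Lemma 2.2.** *Let $d=1$.*

*(a) If $x$ and $r$ distinct points of $S$ lie in an interval of length $\ell$, then $\operatorname{Var}_{S,\kappa_\rho}(x)\le(\ell/\rho)^{2r}$.*

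*(b) Suppose that $S$ is the disjoint union of $S'$ and $S''$, where $|S'|=r$, $|s-x|\ge\theta>0$ for $s\in S'$, and $\sum_{s\in S''}\rho/|s-x|\le1$. Then*
$$
\operatorname{Var}_{S,\kappa_\rho}(x)\ge\tfrac1{121}\big(1+\sqrt{2r}\,\rho/\theta\big)^{-2r}.
$$

*Proof.* (a) Use the weights of polynomial interpolation at the $r$ points. The Hermite–Genocchi formula gives $|\hat\nu(\xi)|\le|\xi|^r\ell^r/r!$ for the error measure $\nu$. Hence
$$
\kappa_\rho[\nu]\le(\ell/\rho)^{2r}\frac{(2r-1)!!}{(r!)^2}\le(\ell/\rho)^{2r}.
$$

(b) Put $z=(y-x)/\rho$. The functions $y\mapsto e^{-z^2/2}z^l/\sqrt{l!}$ form an orthonormal basis of the reproducing kernel Hilbert space of $\kappa_\rho$ [16]. The function
$$
g(y)=e^{-z^2/2}\prod_{s\in S}\Big(1-\frac{\rho z}{s-x}\Big)
$$
vanishes on $S$ and equals $1$ at $x$, so the variance at $x$ is at least $\|g\|^{-2}$. The coefficient of $z^b$ in the product over $S''$ has magnitude at most $1/b!$. For $a\le r$ we have $(a+b)!\le2^{a+b}a!\,b!\le(2r)^a2^bb!$. Therefore
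$$
\|g\|\le\sum_{a=0}^r\sum_{b\ge0}\binom ra\Big(\frac\rho\theta\Big)^a\frac{\sqrt{(a+b)!}}{b!}
\le\Big(1+\frac{\sqrt{2r}\,\rho}\theta\Big)^r\sum_{b\ge0}\sqrt{\frac{2^b}{b!}} .
$$
By Cauchy–Schwarz, the last sum is at most $\sqrt2\,e^2<11$. ∎

**The distance to $S$ is not enough.** The small-bandwidth variance indicator of [3] is an increasing function of $\operatorname{dist}(x,S)$. Repeatedly observing at its maximizer is farthest point sampling. This rule is independent of $\rho$, but it can be far from optimal.

Take $\rho=1$, $0<\theta<1/4$ and $\Omega=[0,\frac12]\cup\{2/\theta,\ 2/\theta+\theta\}$. The rule cannot select both isolated points before it has covered $[0,\frac12]$ to within distance $\theta$. That takes at least $1/(4\theta)$ points. As long as $|S|<1/(4\theta)$, Lemma 2.2(b) with $r\le1$ shows that an isolated point has variance at least $\theta^2/484$. Thus the tolerance $\varepsilon=\theta^2/500$ costs at least a constant times $\varepsilon^{-1/2}$ points. By Lemma 2.2(a), $O(\log(1/\varepsilon))$ well-chosen points suffice.

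**Some spectral assumption is necessary.** On $\Omega=[0,1]$, the stationary covariance $\cos(\omega(x-y))$ has $e_2=0$ for every $\omega$. A fixed predictor at $x\notin S$ has error $|\hat\nu(\omega)|^2$, whose mean value over $\omega$ is $1+\|w\|^2$. Hence (1.3) cannot hold for all stationary covariances.

## 3. Theoretical Analysis and a Covariance-Independent Indicator

Section 3.1 shows that a constant factor in the rank allows the tolerance to be raised to a fixed power. Only $O(\log\log(1/\varepsilon))$ accuracy levels then need separate treatment. Section 3.2 handles one level. Sections 3.3 and 3.4 keep the weights stable at all remaining scales, and Section 3.5 combines these results. Section 3.6 proves the lower bound.

### 3.1. A Power Inequality Across Bandwidths

The identity $\kappa_{\rho/\sqrt k}=\kappa_\rho^k$ expresses a feature vector as a $k$-fold tensor product. We apply a good subspace to each factor and take a majority vote, as in the usual amplification of a randomized test. Tensor products ordinarily make dimensions grow exponentially in $k$. For the Gaussian kernel, a trace identity limits the growth to order $k^d$.

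**Theorem 3.1.** *For every compact $\Omega\subset\mathbb R^d$, every $\rho>0$ and all integers $n\ge1$, $k\ge2$,*
$$
e_{4k^dn}(\kappa_{\rho/\sqrt k})\le\big(4e_n(\kappa_\rho)\big)^{k/2}.
$$

*Proof.* Let $\varphi_t$ be the centered normal density on $\mathbb R^d$ with covariance $tI$, and let $\mathcal H_t=L^2(\varphi_t)$. Fix $t=\rho^{-2}$. The functions $\phi_x(\xi)=e^{i\xi\cdot x}$ represent $\kappa_\rho$ in $\mathcal H_t$ and $\kappa_{\rho/\sqrt k}$ in $\mathcal H_{kt}$. The map
$$
U:\mathcal H_{kt}\to\mathcal H_t^{\otimes k},\qquad (Ug)(\xi_1,\dots,\xi_k)=g(\xi_1+\dots+\xi_k),
$$
is an isometry, and $U\phi_x=\phi_x^{\otimes k}$.

Let $V\subset\mathcal H_t$ have dimension at most $n$, and let $P_i$ be the orthogonal projection onto $V$ acting in the $i$th factor. We claim that
$$
\operatorname{tr}(U^*P_iU)=k^d\dim V .
\tag{3.1}
$$
By symmetry and additivity, it suffices to treat $i=1$ and $V=\operatorname{span}\{v\}$ with $\|v\|=1$. Then $U^*P_1U=T^*T$, where $T:\mathcal H_{kt}\to\mathcal H_{(k-1)t}$ is given by
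$$
(Tg)(\eta)=\int\overline{v(\xi)}\,g(\xi+\eta)\,\varphi_t(\xi)\,d\xi .
$$
With respect to the measure $\varphi_{kt}(\zeta)\,d\zeta$, this operator has integral kernel $\overline{v(\zeta-\eta)}\,\varphi_t(\zeta-\eta)/\varphi_{kt}(\zeta)$. Its squared Hilbert–Schmidt norm is therefore
$$
\int|v(\xi)|^2\varphi_t(\xi)\left(\int\frac{\varphi_t(\xi)\,\varphi_{(k-1)t}(\zeta-\xi)}{\varphi_{kt}(\zeta)}\,d\zeta\right)d\xi .
$$
The fraction is the conditional density of one normal summand given the sum $\zeta$. It equals $\varphi_{t(k-1)/k}(\xi-\zeta/k)$, whose integral over $\zeta$ is $k^d$. This proves (3.1).

The projections $P_i$ commute. Define the orthogonal projection
$$
\Pi=\sum_{\substack{F\subseteq\{1,\dots,k\}\\|F|>k/2}}\ \prod_{i\in F}(I-P_i)\prod_{i\notin F}P_i ,
$$
and put $A=U^*\Pi U$. On each joint eigenspace annihilated by $\Pi$, at least $k/2$ of the $P_i$ equal $1$. Thus $I-\Pi\preceq\frac2k\sum_iP_i$, and (3.1) gives
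$$
0\preceq A\preceq I,\qquad \operatorname{tr}(I-A)\le2k^dn .
$$
Let $V'\subset\mathcal H_{kt}$ be spanned by the eigenvectors of $I-A$ with eigenvalue above $1/2$. Then $\dim V'\le4k^dn$ and $I-P_{V'}\preceq2A$.

Finally, fix $x$ and let $q=\operatorname{dist}(\phi_x,V)^2\in[0,1]$, measured in $\mathcal H_t$. In $\mathcal H_{kt}$ we have
$$
\operatorname{dist}(\phi_x,V')^2\le2\langle\Pi\phi_x^{\otimes k},\phi_x^{\otimes k}\rangle
=2\sum_{|F|>k/2}q^{|F|}(1-q)^{k-|F|}\le2^kq^{k/2},
$$
since the sum has at most $2^{k-1}$ terms. Taking the supremum over $x\in\Omega$ and then the infimum over $V$ completes the proof. ∎

Define the numerical rank of the Gaussian kernel on $\Omega$ by
$$
N(\rho,\varepsilon)=\min\{n:e_n(\kappa_\rho)\le\varepsilon\}.
$$

**Corollary 3.2.** *If $0<\varepsilon\le1/16$ and $\rho/2\le\rho'\le\rho$, then $N(\rho',\varepsilon^3)\le C_d\,N(\rho,\varepsilon)$.*

*Proof.* Choose $k=k(d)\ge12$ with $k^{d/2}16^{3-k/4}\le1$, and put $n=N(\rho,\varepsilon)$. We have $4\varepsilon\le\varepsilon^{1/2}$. Hence (2.1), Lemma 2.1(a) and Theorem 3.1 give $e_{4k^dn}(\kappa_{\rho'})\le k^{d/2}\varepsilon^{k/4}\le\varepsilon^3$. ∎

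> *In fixed dimension, halving the bandwidth and tripling the number of correct digits costs only a constant factor in rank, whatever the geometry of $\Omega$.*

We next transfer this property to the kernels $b_\omega$, which generate $\mathcal K_d$ through (2.2).

**Corollary 3.3.** *There is $L_1=L_1(d)\ge1$ with the following property. For every $a\ge1$ there is an integer $C=C(d,a)$ such that, if $L\ge L_1$ and $e_n(b_\omega)\le e^{-L}$, then*
$$
e_{Cn}(b_{\omega'})\le e^{-aL}\qquad\text{for all }\omega'\in[\omega,4\omega].
$$

*Proof.* Put $\rho=\sqrt{8L}/\omega$. On the ball $\|\xi\|\le\omega$ we have $p_\rho\le C_dL^{d/2}u_\omega$. Outside this ball, $p_\rho$ has mass at most $2^{d/2}e^{-2L}$, because $\int e^{\rho^2\|\xi\|^2/4}p_\rho=2^{d/2}$. Split $\kappa_\rho$ accordingly and apply Lemma 2.1(a) and (b), using the zero subspace for the outer part. If $L_1$ is large enough, this gives
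$$
e_n(\kappa_\rho)\le C_dL^{d/2}e^{-L}+2^{d/2}e^{-2L}\le\tfrac14e^{-L/2}.
$$
For $\|\xi\|\le4\omega$ we have $\rho^2\|\xi\|^2/(2k)\le64L/k$. It follows that $u_{\omega'}\le C_dk^{d/2}e^{64L/k}p_{\rho/\sqrt k}$. Theorem 3.1 now yields
$$
e_{4k^dn}(b_{\omega'})\le C_dk^{d/2}e^{64L/k-kL/4}.
$$
For a sufficiently large $k=k(d,a)$, the right side is at most $e^{-aL}$ for all $L\ge1$. ∎

### 3.2. Known Bandwidth Case

*Pivoted Cholesky with tolerance $\delta$* starts from $S=\emptyset$ and adds a point $x\in\Omega$ with $\operatorname{Var}_{S,\kappa}(x)>\delta$ as long as one exists. We allow any rule for choosing among such points.

**Lemma 3.4.** *Let $\kappa\in\mathcal K_d$ and $0<\delta\le1$.*

*(a) At every stage of pivoted Cholesky with tolerance $\delta$, at least half of the eigenvalues of $\kappa(S)$ are at least $\delta^2/3$.*

*(b) Suppose $e_m(\kappa)\le\delta^2/16$. If $T\subseteq\Omega$ is finite and at least half of the eigenvalues of $\kappa(T)$ are at least $\delta^2/4$, then $|T|\le4m$. In particular, pivoted Cholesky with tolerance $\delta$ stops within $4m$ steps.*

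*Proof.* (a) Let $r=|S|\ge1$. The matrix $\kappa(S)$ has trace $r$. Its determinant is the product of the pivots, so it exceeds $\delta^r$. Since $\lambda\le e^{\lambda/e}$, the product of any subset of its eigenvalues is at most $e^{r/e}$. If more than half of the eigenvalues were below $\delta^2/3$, the determinant would be at most $(\delta^2/3)^{r/2}e^{r/e}<\delta^r$, a contradiction.

(b) With $r=|T|$, Lemma 2.1(c) gives $(r/2-m)\delta^2/4\le r\delta^2/16$. Hence $r\le4m$. ∎

**Theorem 3.5.** *Let $\Omega\subset\mathbb R^d$ be compact, $\rho>0$ and $0<\varepsilon\le1/16$. Pivoted Cholesky for $\kappa_\rho$ with tolerance $\varepsilon$ returns a set $S$ with*
$$
\max_{x,y\in\Omega}|R_{S,\kappa_\rho}(x,y)|\le\varepsilon,\qquad N(\rho,\varepsilon)\le|S|\le C_d\,N(\rho,\varepsilon).
$$

*Proof.* Since $\varepsilon^3\le\varepsilon^2/16$, Lemma 3.4(b) shows that the algorithm stops with $|S|\le4N(\rho,\varepsilon^3)$. Corollary 3.2 gives the upper bound on $|S|$. The other two inequalities follow from the stopping rule and $e_n\le E_n$. ∎

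### 3.3. A Common Majorant for All Bandwidths

Weights chosen for a smooth covariance may amplify the fine-scale fluctuations of a rough one. To prevent this we must control infinitely many bandwidths at once. The next lemma does so at a bounded determinant cost per point, however the points are clustered.

**Lemma 3.6.** *There is $\gamma=\gamma(d)>1$ such that every nonempty finite $T\subset\mathbb R^d$ admits a symmetric matrix $G$ with*
$$
G\succeq\kappa_\rho(T)\ \text{ for all }\rho>0,\qquad G\succeq I,\qquad\det G\le\gamma^{|T|}.
$$

*Proof.* Translate $T$ so that it lies in one half-open dyadic cube. Order its points $x_1,\dots,x_r$ by a depth-first traversal of the dyadic tree. The points in each dyadic cube are then consecutive. For $i\ge2$, let $2^{l_i}$ be the side of the smallest dyadic cube containing $x_{i-1}$ and $x_i$, and put $l_1=\infty$. Let $D$ be the difference matrix defined by $(Dg)_1=g_1$ and $(Dg)_i=g_i-g_{i-1}$. It has determinant $1$.

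Fix $l\in\mathbb Z$ and $\rho=2^l$. The matrix $M_l=D\kappa_\rho(T)D^{\top}$ is the Gram matrix of
$$
v_1=\phi_{x_1},\qquad v_i=\phi_{x_i}-\phi_{x_{i-1}}\quad(i\ge2).
$$
Call $i$ *short* if $l_i\le l$, and *long* otherwise. Let $M_l^{\rm short}$ and $M_l^{\rm long}$ be the corresponding principal blocks, padded with zeros. Since $M_l$ is positive semidefinite,
$$
M_l\preceq2M_l^{\rm short}+2M_l^{\rm long}.
$$

For a short index, $\|v_i\|^2\le\|x_i-x_{i-1}\|^2/\rho^2\le d\,4^{l_i-l}$. Hence the series $Z=\sum_{l\in\mathbb Z}M_l^{\rm short}$ converges, and $\operatorname{tr}Z\le\frac43dr$.

For a long index, $x_i$ is the first point in its cube of side $\rho$. If $i\ge2$, then $x_{i-1}$ is the last point in its own cube. Each of these two families has at most one point per cube. Bounding row sums shows that the kernel matrix of each family has norm at most
$$
\beta=\sum_{z\in\mathbb Z^d}\exp\big(-\tfrac12(\|z\|_\infty-1)_+^2\big).
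$$
The triangle inequality gives $\|\sum_{i\text{ long}}c_iv_i\|\le2\sqrt\beta\,\|c\|$. Thus $M_l^{\rm long}\preceq4\beta I$.

We have shown that $M_l\preceq8\beta I+2Z$ for every $l$. Set
$$
G=2^dD^{-1}(8\beta I+2Z)D^{-\top}.
$$
For $2^l\le\rho\le2^{l+1}$, (2.1) gives $\kappa_\rho(T)\preceq2^d\kappa_{2^l}(T)\preceq G$. Letting $\rho\to0$ gives $G\succeq I$. By the arithmetic–geometric mean inequality, $\det G\le[2^d(8\beta+3d)]^r$. ∎

### 3.4. A Covariance-Independent Indicator

Let $\Psi$ be a bounded real positive semidefinite kernel on $\Omega$. In Section 3.5 it will be built from $\Omega$, $n$ and $\varepsilon$ alone. Define the indicator
$$
\eta_S(x)=\min_{w\in\mathbb R^S}\Big(\Psi[\nu]+\sup_{\rho>0}\kappa_\rho[\nu]\Big),\qquad\nu=\delta_x-\sum_{s\in S}w_s\delta_s .
\tag{3.2}
$$
It vanishes on $S$. For $x\notin S$, the objective is a finite convex function of $w$. Letting $\rho\to0$ shows that it is at least $1+\|w\|^2$, so the minimum is attained.

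**Proposition 3.7.** *Let $\Lambda=16\gamma^2$, with $\gamma$ from Lemma 3.6. If $e_m(\Psi)\le1$, there is $S\subseteq\Omega$ with $|S|\le4m$ and $\eta_S(x)\le\Lambda$ for all $x\in\Omega$.*

*Proof.* The construction has two phases. The first is a determinant exchange procedure of the kind used for maximal-volume submatrices and $D$-optimal designs (cf. [8, 12]).

*Phase 1.* Write $H_T=I+\Psi(T)$, with $\det H_\emptyset=1$. Starting from $T=\emptyset$, repeat the following step.

- If some $s\in T$ has $\det H_T<8\det H_{T\setminus\{s\}}$, delete it.
- Otherwise, if some $x\in\Omega\setminus T$ has $\det H_{T\cup\{x\}}>16\det H_T$, add it.
- Otherwise stop.

Suppose that no deletion is possible and that $r=|T|>m$. Every diagonal entry of $H_T^{-1}$ is then at most $1/8$. By Lemma 2.1(c), the $r-m$ smallest eigenvalues of $H_T$ have sum at most $2r$. Cauchy–Schwarz gives
$$
\frac{(r-m)^2}{2r}\le\operatorname{tr}H_T^{-1}\le\frac r8 ,
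$$
so $r\le2m$. Consequently $|T|\le2m+1$ throughout this phase.

Each addition or deletion multiplies $12^{-|T|}\det H_T$ by at least $4/3$. By Hadamard's inequality, this quantity never exceeds $(1+\sup_x\Psi(x,x))^{2m+1}$. The phase therefore stops, and it does so with $|T|\le2m$.

*Phase 2.* Starting from $S=T$, add a point with $\eta_S(x)>\Lambda$ as long as one exists. Suppose that $q\ge1$ points have been added, and let $G$ be the matrix of Lemma 3.6 for the resulting set $S$.

Factor $\Psi(S)+G$ with the points of $T$ first and the others in order of insertion. The pivot at an inserted point is the minimum of the quadratic form over vectors that equal $1$ at that point and vanish at later points. Since $G$ dominates every $\kappa_\rho(S)$, this pivot is at least the value of the indicator at the time of insertion. Thus it exceeds $\Lambda$. The leading block indexed by $T$ dominates $H_T$, so
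$$
\det(\Psi(S)+G)\ge\Lambda^q\det H_T .
$$
In the other direction, $G\succeq I$ gives
$$
\det(\Psi(S)+G)=\det G\,\det\big(I+\Psi(S)^{1/2}G^{-1}\Psi(S)^{1/2}\big)\le\gamma^{|T|+q}\det H_S .
$$
By the stopping rule of Phase 1, the Schur complement of $H_T$ in $H_S$ has diagonal entries at most $16$. Hence $\det H_S\le16^q\det H_T$.

Combining these inequalities yields $\gamma^{2q}\le\gamma^{|T|+q}$, so $q\le|T|$. Phase 2 therefore stops with $|S|\le4m$. ∎

### 3.5. Unknown Covariance Case

We now prove the main result.

**Theorem 3.8.** *Let $\Omega\subset\mathbb R^d$ be compact, $n\ge1$ and $0<\varepsilon\le1/16$. There exist a set $S\subseteq\Omega$ and weights $w(x)\in\mathbb R^S$, $x\in\Omega$, with*
$$
|S|\le C_d\,n\log\log(1/\varepsilon),\qquad\sup_{x\in\Omega}\|w(x)\|\le C_d,
$$
*such that for every $\kappa\in\mathcal K_d$,*
$$
\max_{x,y\in\Omega}|R_{S,\kappa}(x,y)|\le\sup_{x\in\Omega}\kappa\Big[\delta_x-\sum_{s\in S}w_s(x)\delta_s\Big]\le C_d\,e_n(\kappa)+\varepsilon .
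\tag{3.3}
$$

*Proof.* The first inequality in (3.3) holds for any weights. We prove the remaining assertions in five steps.

*Step 1: the finest relevant scale.* By (2.1) and a row-sum bound, there is an integer $\alpha=\alpha(d)$ such that $b_\omega(T)\preceq\alpha I$ whenever the points of $T$ are at mutual distance at least $1/\omega$. Put $n_0=2\alpha n$. If $|\Omega|\le n_0$, take $S=\Omega$ and predict each value by itself.

Otherwise, let $T_0$ consist of $n_0$ points chosen by farthest point sampling. Put
$$
h=\max_{x\in\Omega}\operatorname{dist}(x,T_0)>0,\qquad\omega_0=1/h.
$$
The points of $T_0$ are at mutual distance at least $h$. Since $|e^{i\xi\cdot x}-e^{i\xi\cdot s}|\le\|\xi\|\,\|x-s\|$, we also have
$$
e_{n_0}(b_\omega)\le(\omega/\omega_0)^2\qquad\text{for all }\omega>0.
\tag{3.4}
$$

*Step 2: one frequency for each accuracy level.* Let $L_j=2^{j-1}L_1$, with $L_1$ from Corollary 3.3. Let $J\ge1$ be the least integer with $2^d\Lambda e^{-L_J}\le\varepsilon$. Then $J\le C_d\log\log(1/\varepsilon)$. Put
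$$
\delta_j=e^{-(4d+4)L_j},\qquad m_0=4\,C(d,8d+11)\,n_0,
$$
where $C(d,a)$ is the constant in Corollary 3.3.

For each $j\le J$, consider the candidates $\sigma=\omega_0,\ \omega_0/2,\ \omega_0/4,\dots$. Accept $\sigma$ if pivoted Cholesky for $b_{2\sigma}$, with tolerance $\delta_j$ and any fixed pivot rule, stops within $m_0$ steps.

Suppose that $0<\omega\le\omega_0$ and $e_{n_0}(b_\omega)\le e^{-L_j}$. The smallest candidate $\sigma\ge\omega$ satisfies $2\sigma\in[\omega,4\omega]$. Corollary 3.3 gives
$$
e_{m_0/4}(b_{2\sigma})\le e^{-(8d+11)L_j}\le\delta_j^2/16 .
$$
By Lemma 3.4(b), this candidate is accepted. In view of (3.4), the argument applies to $\omega=e^{-L_j}\omega_0$. Hence there is a largest accepted candidate $\omega_j$, and
$$
e^{-L_j}\omega_0\le\omega_j\le\omega_0,\qquad e_{m_0}(b_{2\omega_j})\le\delta_j .
\tag{3.5}
$$
The maximality of $\omega_j$ and the same argument give
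$$
e_n(b_\omega)\ge e_{n_0}(b_\omega)>e^{-L_j}\qquad\text{for }\omega_j<\omega\le\omega_0 .
\tag{3.6}
$$

*Step 3: a lower bound for every covariance.* Let $\kappa\in\mathcal K_d$, with mixing measure $\mu$ as in (2.2). We claim that
$$
\mu\big((\omega_j,\infty)\big)\le3e^{(d+1)L_j}e_n(\kappa),\qquad1\le j\le J.
\tag{3.7}
$$
First consider $\kappa_>=\int_{(\omega_0,\infty)}b_\omega\,d\mu$, and put $\mu_>=\mu((\omega_0,\infty))$. The matrix $\kappa_>(T_0)$ has trace $n_0\mu_>$ and norm at most $\alpha\mu_>$. Since $\kappa_>\preceq\kappa$, Lemma 2.1 gives
$$
n_0\mu_>\le n\alpha\mu_>+n_0e_n(\kappa).
$$
Hence $\mu_>\le2e_n(\kappa)$.

Next let $\omega_j<\omega\le\omega_0$. By (2.1) and (3.5),
$$
\kappa\succeq\mu([\omega,\omega_0])\,e^{-dL_j}\,b_\omega .
$$
Together with (3.6), this gives $\mu([\omega,\omega_0])\le e^{(d+1)L_j}e_n(\kappa)$. Letting $\omega\downarrow\omega_j$ and adding the bound for $\mu_>$ proves (3.7). If $\omega_j=\omega_0$, the bound for $\mu_>$ alone suffices.

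*Step 4: the sites and the weights.* Define
$$
\Psi=\sum_{j=1}^Je^{(4d+3)L_j}\,b_{2\omega_j}.
$$
By (3.5) and Lemma 2.1(b), $e_{Jm_0}(\Psi)\le\sum_je^{-L_j}\le1$. Proposition 3.7 provides a set $S$ with $|S|\le4Jm_0$, which is the required size.

For $x\in S$, predict $f(x)$ by itself. For $x\notin S$, let $\nu=\delta_x-\sum_sv_s\delta_s$ attain the minimum in (3.2). Then $\|v\|^2\le\Lambda$. Using (2.1), we also obtain
$$
b_{2\omega_j}[\nu]\le\Lambda e^{-(4d+3)L_j}\quad(1\le j\le J),\qquad b_\omega[\nu]\le C_d\quad(\omega>0).
\tag{3.8}
$$

To control arbitrarily low frequencies as well, we taper these weights. Put $\omega_*=e^{-L_J}\omega_0$, so that $\omega_*\le\omega_j$ for all $j$. Define
$$
w_s(x)=b_{\omega_*}(s,x)\,v_s,\qquad\nu_x=\delta_x-\sum_{s\in S}w_s(x)\delta_s .
$$
Since $|b_{\omega_*}|\le1$, we have $\|w(x)\|^2\le\Lambda$. Neither $S$ nor $w(x)$ depends on $\kappa$.

*Step 5: the error.* Since $b_{\omega_*}(x,x)=1$,
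$$
\hat\nu_x(\xi)=\int e^{-i\zeta\cdot x}\,\hat\nu(\xi+\zeta)\,u_{\omega_*}(\zeta)\,d\zeta .
$$
Write $\omega^+=\max(\omega,\omega_*)$. The convolution $u_\omega*u_{\omega_*}$ is supported in the ball of radius $2\omega^+$ and is bounded by the maximum of $u_{\omega^+}$. It is therefore at most $2^du_{2\omega^+}$. Jensen's inequality gives
$$
b_\omega[\nu_x]\le\int|\hat\nu|^2\,(u_\omega*u_{\omega_*})\le2^d\,b_{2\omega^+}[\nu].
$$
If $\omega\le\omega_j$, then (2.1) gives $b_{2\omega^+}\preceq(\omega_j/\omega^+)^db_{2\omega_j}$. By (3.5), the ratio $\omega_j/\omega^+$ is at most $e^{2L_j}$ when $j<J$ and $\omega>\omega_{j+1}$. It is at most $e^{L_J}$ when $j=J$. Thus (3.8) yields
$$
b_\omega[\nu_x]\le
\begin{cases}
C_d,&\omega>\omega_1,\\
2^d\Lambda e^{-(2d+3)L_j},&\omega_{j+1}<\omega\le\omega_j,\quad1\le j<J,\\
2^d\Lambda e^{-L_J},&\omega\le\omega_J .
\end{cases}
$$
These cases cover $(0,\infty)$, whether or not the $\omega_j$ are monotone. Integrating against $\mu$ and using (3.7) with $L_{j+1}=2L_j$, we obtain
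$$
\kappa[\nu_x]\le3C_de^{(d+1)L_1}e_n(\kappa)+3\cdot2^d\Lambda\,e_n(\kappa)\sum_{j<J}e^{-L_j}+\varepsilon .
$$
Since $L_1$ and $\Lambda$ depend only on $d$, this proves (3.3). ∎

> *The set $\Omega$ determines $O(\log\log(1/\varepsilon))$ critical frequencies. Stable weights that resolve these frequencies are nearly optimal, down to accuracy $\varepsilon$, for every covariance in $\mathcal K_d$.*

### 3.6. Necessity of the Double Logarithm

The lower bound holds even for an easier task. Only Gaussian covariances are considered, the weights may depend on the bandwidth, and the benchmark is $E_n$. The example lies on a line and therefore applies in every dimension.

**Theorem 3.9.** *For every $\Gamma\ge1$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $n\ge8\log\log(1/\varepsilon)$, there is a finite union of compact intervals $\Omega\subset\mathbb R$ such that every finite $S\subseteq\Omega$ satisfying*
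$$
\max_{x\in\Omega}\operatorname{Var}_{S,\kappa_\rho}(x)\le\Gamma E_n(\kappa_\rho)+\varepsilon\qquad\text{for all }\rho>0
\tag{3.9}
$$
*has $|S|\ge\frac1{100}\,n\log\log(1/\varepsilon)$.*

*Proof.* Put $k=\lfloor\frac12\log\log(1/\varepsilon)\rfloor$ and $q=\lfloor n/(15k)\rfloor\ge1$. Define
$$
\rho_1=4\Gamma k^2,\qquad\rho_{j+1}=\rho_j^4,\qquad I_j=[\rho_j^2,\ \rho_j^2+\rho_j^{-1}]\quad(1\le j\le k).
$$
We have $\log(\rho_k^{6k})=6k\,4^{k-1}\log\rho_1$, while $\log(1/\varepsilon)\ge e^{2k}$. Since $4<e^2$, we can choose $\varepsilon_0$ so that
$$
\varepsilon\le\tfrac12\rho_k^{-6k},\qquad k\ge\tfrac3{10}\log\log(1/\varepsilon).
\tag{3.10}
$$
Let $\Omega$ consist of $q$ translates of $I_1\cup\dots\cup I_k$, at mutual distance at least $2qk^2\rho_k$.

*Each bandwidth has a small design.* Fix $j\le k$ and one translate. If $j>1$, the intervals $I_1,\dots,I_{j-1}$ lie in an interval of length $\rho_j^{1/2}$. By Lemma 2.2(a), $8k$ points in $I_1$ bring their variance at bandwidth $\rho_j$ down to $\rho_j^{-8k}$ or less.

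For $i\ge j$, the interval $I_i$ has length $\rho_j^{-4^{i-j}}$. Hence $\lceil4k/4^{i-j}\rceil$ points in it achieve the same bound. The total is at most $8k+16k/3+k\le15k$ points per translate. It follows that $E_n(\kappa_{\rho_j})\le\rho_j^{-8k}$, and (3.10) gives
$$
\Gamma E_n(\kappa_{\rho_j})+\varepsilon<\rho_j^{-6k}.
\tag{3.11}
$$

*No small design serves all bandwidths.* Suppose $|S|<qk^2$. Some translate contains fewer than $k^2$ points of $S$, so one of its intervals $I_j$ contains $r\le k-1$ points. Call this set of points $S'$, and let $S''=S\setminus S'$. Choose $x$ in this interval at distance at least $\theta=1/(2k\rho_j)$ from $S'$.

The other intervals of the same translate are at distance at least $\rho_j^2/2$ from $x$. Therefore
$$
\sum_{s\in S''}\frac{\rho_j}{|s-x|}\le k^2\,\frac2{\rho_j}+qk^2\,\frac{\rho_j}{2qk^2\rho_k}\le1 .
$$
Moreover, $1+\sqrt{2r}\,\rho_j/\theta\le1+(2k)^{3/2}\rho_j^2\le\rho_j^3$. Lemma 2.2(b) now gives
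$$
\operatorname{Var}_{S,\kappa_{\rho_j}}(x)\ge\tfrac1{121}\rho_j^{-6(k-1)}\ge\rho_j^{-6k}.
$$
This contradicts (3.9) and (3.11). Thus $|S|\ge qk^2\ge nk/30$, and (3.10) completes the proof. ∎

## 4. Applications

### 4.1. One interpolation matrix for all hyperparameters

Let $\Omega=X$ be finite, and let $W$ be the $|X|\times|S|$ matrix whose rows are the weights in Theorem 3.8.

**Corollary 4.1.** *For every $\kappa\in\mathcal K_d$, the matrix*
$$
\widetilde K=WK_{SX}+K_{XS}W^{\top}-WK_{SS}W^{\top}
$$
*has rank at most $2|S|$. The error $K_{XX}-\widetilde K$ is positive semidefinite, and its entries are at most $C_de_n(\kappa)+\varepsilon$ in magnitude.*

*Proof.* The range of $\widetilde K$ lies in the sum of the ranges of $W$ and $K_{XS}$. The error is the covariance matrix of $f|_X-Wf|_S$, whose diagonal is bounded by (3.3). ∎

When the bandwidth or smoothness changes, this approximation is updated by reevaluating $K_{XS}$. It requires no new landmarks and no solve with $K_{SS}$.

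### 4.2. Landmarks and rank estimates in nearly linear time

The preconditioner of [20] chooses between methods using an empirical rank estimate. For the Gaussian kernel and the rank $N(\rho,\varepsilon)$, local computations give an estimate that is provably correct up to a constant. We count exact arithmetic operations, rounding to integers and kernel evaluations.

**Theorem 4.2.** *There is $a=a(d)\ge1$ with the following property. Let $\Omega\subset\mathbb R^d$ be finite, $\rho>0$, $0<\varepsilon\le1/16$ and $L=\log(1/\varepsilon)$. Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $a\rho\sqrt L$. In each nonempty $\Omega\cap Q$, run pivoted Cholesky for $\kappa_\rho$ with tolerance $\varepsilon$, using the largest pivot. Let $S$ be the union of the selected sets $S_Q$. Then*
$$
\max_{x,y\in\Omega}|R_{S,\kappa_\rho}(x,y)|\le\varepsilon,\qquad N(\rho,\varepsilon)\le|S|\le C_d\,N(\rho,\varepsilon),
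$$
*and computing $S$ takes $O_d\big(|\Omega|(\log|\Omega|+L^{2d})\big)$ operations, uniformly in $\rho$.*

*Proof.* Additional observations cannot increase a posterior variance. This gives the error bound and the lower bound on $|S|$.

Let $k=\lceil2L\rceil$ and $\rho'=\rho\sqrt k$. Each cube is covered by at most $C_da^d$ balls of radius $\rho'/4$. The feature vectors of their centers show that $e_{\lceil C_da^d\rceil}(\kappa_{\rho'})\le1/16$ on $\Omega\cap Q$. Since $2^{-k}\le\varepsilon$, Theorems 3.1 and 3.5, applied on $\Omega\cap Q$, give
$$
|S_Q|\le C_d(aL)^d,
$$
with $C_d$ independent of $a$. Sorting the points into cubes costs $O_d(|\Omega|(1+\log|\Omega|))$. The factorization in $Q$ costs $O_d(|\Omega\cap Q|\,|S_Q|^2)$. This proves the operation count once $a$ is fixed.

Color the cubes with $2^d$ colors according to the parities of their indices. Let $T$ be the union of the sets $S_Q$ of one color. Cubes whose indices differ by $2z\ne0$ are at distance at least $a\rho\sqrt L\,\|z\|_\infty$. The part of $\kappa_\rho(T)$ outside its diagonal blocks therefore has row sums at most
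$$
C_d(aL)^d\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-a^2L\|z\|_\infty^2/2}.
$$
Choose $a=a(d)$ so that this is at most $e^{-2L}/12=\varepsilon^2/12$ for all $L\ge\log16$.

By Lemma 3.4(a) and Weyl's inequality, at least half of the eigenvalues of $\kappa_\rho(T)$ are at least $\varepsilon^2/4$. Lemma 3.4(b) gives $|T|\le4N(\rho,\varepsilon^3)$. Summing over the colors and applying Corollary 3.2 completes the proof. ∎

### 4.3. Noisy observations

Suppose that the observations carry independent Gaussian noise of variance $\tau^2$. The error of the predictor in Theorem 3.8 increases by $\tau^2\|w(x)\|^2\le C_d\tau^2$. Hence the posterior covariance for noisy observations at the same sites is at most
$$
C_d\big(e_n(\kappa)+\tau^2\big)+\varepsilon
$$
in magnitude, for every $\kappa\in\mathcal K_d$. The guarantee is unchanged up to constants when $\tau^2\le e_n(\kappa)+\varepsilon$. We make no optimality claim for larger noise.

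## 5. Conclusion

In fixed dimension, one design and one linear predictor are optimal up to a constant factor and an additive tolerance $\varepsilon$ for all covariances in $\mathcal K_d$, on any compact set. They use $O_d(\log\log(1/\varepsilon))$ times as many observations as a design that knows the covariance. This order is necessary in the range covered by Theorem 3.9. For a known Gaussian covariance, the underlying power inequality shows that pivoted Cholesky needs only constant oversampling.

The constants in our proofs are large and grow at least exponentially with $d$. The construction in Theorem 3.8 takes finitely many selection steps, but its indicator is a convex program, and we have not given a fast implementation. Natural next questions are the optimal dependence on $d$, a nearly linear time construction of the common weights, and the cost of unknown anisotropy.

## References

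[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh, *A universal sampling method for reconstructing signals with simple Fourier transforms*, Proc. STOC, 2019.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., 43 (2011).

[3] D. Cai, E. Chow and Y. Xi, *Posterior covariance structures in Gaussian processes*, SIAM J. Matrix Anal. Appl., 46 (2025); arXiv:2408.07379.

[4] D. Cai, J. Nagy and Y. Xi, *Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets*, SIAM J. Matrix Anal. Appl., 43 (2022).

[5] Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber, *Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations*, Comm. Pure Appl. Math., 78 (2025).

[6] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).

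[7] E. N. W. Epperly, *A new analysis of the randomly pivoted Cholesky algorithm*, arXiv:2608.20633, 2026.

[8] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math., 280 (2001).

[9] M. E. Johnson, L. M. Moore and D. Ylvisaker, *Minimax and maximin distance designs*, J. Statist. Plann. Inference, 26 (1990).

[10] K. Kirchner and D. Bolin, *Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces*, arXiv:2005.08904, 2020.

[11] S. Neumayer, K. Pozharska and T. Ullrich, *Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm*, arXiv:2609.01578, 2026.

[12] S. Neumayer and T. Ullrich, *A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling*, arXiv:2609.15556, 2026.

[13] G. Santin and B. Haasdonk, *Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation*, Dolomites Res. Notes Approx., 10 (2017).

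[14] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math., 39 (1938). (Background for the Gaussian mixture representations in Section 1.)

[15] M. L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, 1999.

[16] I. Steinwart, D. Hush and C. Scovel, *An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels*, IEEE Trans. Inform. Theory, 52 (2006).

[17] V. N. Temlyakov, *Universal discretization*, J. Complexity, 47 (2018).

[18] W. Wang, R. Tuo and C. F. J. Wu, *On prediction properties of kriging: Uniform error bounds and robustness*, arXiv:1710.06959, 2017.

[19] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[20] S. Zhao, T. Xu, H. Huang, E. Chow and Y. Xi, *An adaptive factorized Nyström preconditioner for regularized kernel matrices*, SIAM J. Sci. Comput., 46 (2024); arXiv:2304.05460.
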